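# The Single-Silo Barrier in Differentially Private Cross-Silo Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Organizations train a recommender together because they expect $K$ data silos to produce a better model than one. For convex losses and for PCA this expectation survives differential privacy (DP): the optimal error falls as $1/\sqrt K$ without any trusted party. We prove that it fails for implicit matrix factorization.

Consider $m$ items, $K$ silos of $n$ users each, and the weighted squared loss with constant total weight on each user's unobserved items. We show that the minimax population excess loss is $\Theta(\sqrt{m/n})$, the rate of a single silo training alone. This holds while $Kn$ is at most a power of $m$ whose exponent grows with the number of interactions allowed per user. The lower bound covers unlimited interaction, approximate DP, identically distributed silos, and non-private local fine-tuning. A trusted curator does better by a factor $\sqrt K$.

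For the empirical loss, the optimal rate is $\tilde\Theta(\sqrt{m/(\varepsilon n)})$ once $K$ exceeds a constant, and one round of pure DP attains it. The lower bounds follow from a general inequality that limits any private collaboration in terms of what two silos could infer from their raw data.

## 1. Introduction

In cross-silo recommendation, several parties hold the interaction records of different users and learn common item profiles through an untrusted server. Each party then fits its own users' profiles locally. Ran et al. (2026) study this task for implicit matrix factorization (IMF), protecting each user-item interaction with DP. Their method perturbs the coefficients of a weighted squared loss.

Their utility bounds concern one item profile with all user profiles held fixed, which is a convex problem. This leaves open how accurate the complete factorization can be, and how much a silo gains by taking part.

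Existing theory suggests that the gain is large. For convex losses, the optimal error with $K$ silos is $1/\sqrt K$ times the error of one silo (Lowy & Razaviyayn, 2021). Federated PCA behaves in the same way (Li et al., 2024). In both cases the server averages independent noisy messages.

IMF is different. Once a user's profile is optimized, her loss contains a joint interaction among all of her items. We show that a signal carried by this interaction cannot be accumulated across silos by any private protocol. Table 1 gives the resulting rates.

*Table 1.* Excess loss per user. Corollary 1 states the parameter ranges.

| Setting | Population | Empirical |
|---|---|---|
| Trusted curator | $O(\sqrt{m/(Kn)})$ | $\tilde O(m/(\varepsilon Kn))$ |
| Cross-silo, any number of rounds | $\Theta(\sqrt{m/n})$ | $\tilde\Theta(\sqrt{m/(\varepsilon n)})$ |

The paper makes three contributions.

- We prove a general barrier for fully interactive cross-silo protocols (Theorem 3). It applies to arbitrary silo sizes and is not specific to recommendation.
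- We show that the IMF loss meets this barrier at every rank $d\ge2$ (Theorem 4).
- We match the lower bounds with one-round protocols under pure DP (Corollary 1). We also show that the $1/\sqrt K$ gain returns when observed and unobserved entries have equal weight (Proposition 1).

Section 2 defines the problem. Sections 3 and 4 give two protocols, and Section 5 shows that they are optimal. Section 6 discusses earlier work, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Preliminaries and Problem Formulation

### 2.1. Implicit Matrix Factorization

A user is described by her *row*, the set $A$ of items she has interacted with. Rows lie in $\mathcal X=\{A\subseteq[m]:|A|\le k\}$, and $y\in\{0,1\}^m$ denotes the indicator of $A$. The item profiles form a matrix $Q=(q_1,\dots,q_m)\in\mathbb R^{d\times m}$ in
$$\mathcal Q=\{Q:\|q_i\|_2\le N\text{ for all }i\},\qquad N=\sqrt{1/\lambda}.$$
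Let $w_i=1$ for $i\in A$ and $w_i=\alpha_0$ otherwise. The user's loss is
$$\ell(Q;A)=\min_{p\in\mathbb R^d}\sum_{i=1}^m w_i\Big[(p^\top q_i-y_i)^2+\lambda\|p\|_2^2+\lambda\|q_i\|_2^2\Big].\tag{1}$$
Summing the objective in Eq. (1) over users and collecting the terms in $q_i$ gives the complementary loss of Ran et al. (2026, Eq. (10)). The minimum over $p$ is their local fine-tuning step.

**Standing assumptions.** Fix $d\ge2$, an even $k\ge2$, and $a,\lambda>0$ with $\lambda(1+a)<1$. Except in Proposition 1, we set
$$\alpha_0=a/m.$$
This is the weight produced by sampling $a$ uniform negatives per user on average. It keeps the observed and unobserved terms comparable.

The symbols $c,C,m_0,K_0$, and all constants hidden in asymptotic notation, depend only on $(d,k,a,\lambda)$. We assume $n\ge m\ge m_0$ and $0<\varepsilon\le\ln m$. We write $E$ for the identity matrix and $B=2k+a$. By Lemma 3 in App. A, $0\le\ell\le B$.

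### 2.2. Differential Privacy

*Definition* 1. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$$
for all events $O$ and all datasets $D,D'$ that differ in one interaction. It is *user-level* DP if this holds whenever one whole row is replaced. The case $\delta=0$ is pure DP.

For datasets that differ in $g$ interactions, group privacy gives the parameters $(g\varepsilon,\,ge^{g\varepsilon}\delta)$. Replacing a row takes at most $2k$ changes. Deleting before inserting keeps every intermediate row in $\mathcal X$.

### 2.3. Problem Formulation

Silo $j\in[K]$ holds $D_j\in\mathcal X^n$ and has its own independent random coins. All messages pass through the server. A silo's message may depend on its data, its coins and all earlier messages. There is no limit on rounds, message length or computation.

The transcript $\pi$ consists of all messages and the server's coins, and it determines the output $\hat Q\in\mathcal Q$. A protocol is $(\varepsilon,\delta)$-DP if its transcript is. Since each silo acts only on its own data, the transcript law has the standard product form
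$$\Pr[\pi\mid D_1,\dots,D_K]=\prod_{j=1}^K W_j(\pi,D_j),\qquad W_j\ge0.\tag{2}$$
For continuous messages, read Eq. (2) as a density and sums over $\pi$ as integrals.

Let $F_D(Q)$ be the average of $\ell(Q;A)$ over the rows of $D$, and let $F_P(Q)=\mathbb E_{A\sim P}\,\ell(Q;A)$. The optimal excess losses are
$$\mathcal R_{\rm pop}=\inf\sup_P\mathbb E\big[F_P(\hat Q)-\min_{\mathcal Q} F_P\big],\qquad \mathcal R_{\rm emp}=\inf\sup_D\mathbb E\big[F_D(\hat Q)-\min_{\mathcal Q} F_D\big].$$
The infima range over $(\varepsilon,\delta)$-DP protocols. In $\mathcal R_{\rm pop}$, all $Kn$ rows are drawn independently from $P$.

## 3. A Strawman Solution: One Silo Alone

The simplest protocol ignores all silos but one. Let $\mathcal N$ be a $1/n$-net of $\mathcal Q$ in the metric $\max_i\|q_i-q_i'\|_2$, with $|\mathcal N|\le(1+2Nn)^{md}$.

**Algorithm 1.** Silo 1 samples $\hat Q\in\mathcal N$ with probability proportional to $\exp(-\varepsilon nF_{D_1}(Q)/(2B))$ and sends it to the server.

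This is the exponential mechanism of McSherry & Talwar (2007). A trusted curator could run it on the pooled data, with $Kn$ in place of $n$.

**Remark.** Algorithm 1 turns out to be optimal for the population loss. It gives no guarantee for the empirical loss, since the other silos may hold very different data. The next protocol handles that case.

## 4. The Full-fledged Protocol

Each silo now sends one private summary of its entire loss function. The summary combines private multiplicative weights (Hardt & Rothblum, 2010) with a likelihood envelope. The envelope and its sampling analysis are not ours: we recall them from Fitzsimons (2026). We give a complete proof, so nothing depends on that source.

### 4.1. Local Summaries

Let $\Phi=\{\pm\ell(Q;\cdot)/B:Q\in\mathcal N\}$, and set
$$X=\ln|\mathcal X|,\quad \Lambda=\ln(n^2|\mathcal X|^2|\Phi|),\quad \beta=7\sqrt{\frac{X\Lambda}{\varepsilon n}},\quad J=\Big\lceil \frac X{\beta^2}\Big\rceil,\quad \eta=\frac{2\Lambda}\beta.$$
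A sequence $\omega=(\phi_1,\dots,\phi_J)\in\Phi^J$ defines distributions on $\mathcal X$ by
$$\mu_t\propto\exp\Big(\beta\sum_{s<t}\phi_s\Big),\qquad \hat\mu(\omega)=\frac1J\sum_{t=1}^J\mu_t.$$
For $v\in\mathbb R^{\mathcal X}$, write $\phi\cdot v=\sum_A\phi(A)v(A)$ and define a distribution on $\Phi^J$ by
$$p_v(\omega)=\prod_{t=1}^J\frac{\exp(\eta\,\phi_t\cdot(v-\mu_t))}{\sum_{\phi\in\Phi}\exp(\eta\,\phi\cdot(v-\mu_t))}.$$
When a local dataset appears in place of $v$, it stands for its empirical distribution.

### 4.2. Private Release and Aggregation

Let $\operatorname{dist}(D,D')$ count the rows in which two local datasets differ, and put
$$\tilde p_D(\omega)=\max_{D'\in\mathcal X^n}e^{-\varepsilon\operatorname{dist}(D,D')/2}\,p_{D'}(\omega).$$

**Algorithm 2.** Each silo $j$ samples $\omega_j$ with probability proportional to $\tilde p_{D_j}$ and sends $\hat\mu(\omega_j)$. The server outputs a minimizer over $Q\in\mathcal N$ of $\sum_j\ell(Q;\cdot)\cdot\hat\mu(\omega_j)$.

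## 5. Theoretical Analysis

### 5.1. Privacy Analysis

*Theorem* 1. Algorithms 1 and 2 satisfy pure $\varepsilon$-DP, even at user level.

*Proof:* Replacing a row changes $nF_{D_1}$ by at most $B$, and changes each distance $\operatorname{dist}(D,D')$ by at most 1. In both algorithms every sampling weight, and hence the normalizer, changes by a factor of at most $e^{\varepsilon/2}$. Only one silo's message is affected. ∎

### 5.2. Utility Analysis

*Theorem* 2. The following bounds hold in expectation.

1. Algorithm 1 has excess loss at most $Cm\ln n/(\varepsilon n)$ on $D_1$. Its population excess loss is at most $C\big(\sqrt{m/n}+m\ln n/(\varepsilon n)\big)$.
2. Algorithm 2 has empirical excess loss at most $C\ln n\,\sqrt{m/(\varepsilon n)}$ on every dataset.

*Proof:* See App. B. ∎

Part 1, with $Kn$ in place of $n$, gives the first row of Table 1.

### 5.3. Optimality Analysis

Neither bound in Theorem 2 improves with $K$. We first explain why in a general setting.

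Let $P_0$ be a distribution on any finite set of rows, with inner product $\langle f,g\rangle=\mathbb E_{P_0}[fg]$. A hidden parameter $x$ is drawn from a prior on a finite set. Given $x$, rows are drawn independently from
$$P_x=(1+\theta\chi_x)P_0,\qquad\text{where } |\chi_x|\le1,\quad \mathbb E_{P_0}\chi_x=0,\quad 0\le\theta\le1.$$
After observing $u$ such rows, draw $x',x''$ independently from the posterior. Define
$$\kappa=\max_{0\le u\le 2n}\big(\mathbb E\langle\chi_{x'},\chi_{x''}\rangle^2\big)^{1/4}.$$
Thus $\kappa$ is small when the raw data of two silos leave the direction of the signal undetermined. It depends on neither the protocol nor $K$.

*Theorem* 3 (Single-Silo Barrier). Run a user-level $(\varepsilon',\delta')$-DP protocol on $K$ silos, each holding $n$ rows from $P_x$. Let $\hat f$ be any $[-1,1]$-valued function on rows, chosen using the transcript and the raw data $D_1$. Then
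$$\big|\mathbb E\langle\chi_x,\hat f\rangle\big|\le\kappa+Kn\theta\,(e^{\varepsilon'}\kappa+\delta').$$

*Proof:* See App. C. ∎

**The hard distributions for IMF.** Let $P_0$ produce a uniformly random $k$-subset of $[m]$ with probability $\gamma$, and a uniformly random singleton otherwise. Choose $b$ disjoint pairs of items, and label their members $(r,s)$ with $r\in[b]$ and $s\in\{\pm1\}$.

Call a row *transversal* if it consists of $k$ items from $k$ different pairs. For $x$ uniform on $\{\pm1\}^b$, let
$$\chi_x(A)=\begin{cases}\prod_{(r,s)\in A}s\,x_r&\text{if $A$ is transversal},\\0&\text{otherwise.}\end{cases}\tag{3}$$
The next two lemmas show that the IMF loss rewards this signal and that two silos cannot locate it.

*Lemma* 1. There are constants $\gamma,c_0>0$ with the following property. For every $m\ge m_0$, there are a minimizer $Q^*$ of $F_{P_0}$ and a choice of $b\ge\max(k,c_0m)$ pairs such that
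$$\langle\chi_{\mathbf 1},\ell(Q^*;\cdot)\rangle\le-c_0.$$

*Proof:* See App. D. ∎

*Lemma* 2. For the family in Eq. (3), if $b\ge k$ and $n\theta^2\le b/(8k^k)$, then $\kappa\le Cb^{-k/8}$.

*Proof:* See App. E. ∎

*Theorem* 4 (Lower Bounds). Suppose that $Kn\le m^{k/20}$ and $\delta\le ce^{-2k\varepsilon}/(Kn)$.

1. If $\varepsilon\le(\ln m)/32$, then $\mathcal R_{\rm pop}\ge c\sqrt{m/n}$.
2. If $m/n\le\varepsilon\le1$ and $K\ge K_0$, then $\mathcal R_{\rm emp}\ge c\sqrt{m/(\varepsilon n)}$.

Both bounds remain true if $\hat Q$ may also depend on $D_1$ with no privacy constraint.

*Proof:* See App. F. ∎

*Corollary* 1 (Optimal Rates). Suppose that $Kn\le m^{k/20}$ and $0\le\delta\le ce^{-2k\varepsilon}/(Kn)$. If $\ln n\,\sqrt{m/n}\le\varepsilon\le(\ln m)/32$, then
$$c\sqrt{m/n}\;\le\;\mathcal R_{\rm pop}\;\le\;C\sqrt{m/n}.$$
If $m/n\le\varepsilon\le1$ and $K\ge K_0$, then
$$c\sqrt{\frac m{\varepsilon n}}\;\le\;\mathcal R_{\rm emp}\;\le\;C\ln n\sqrt{\frac m{\varepsilon n}}.$$

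*Proof:* Combine Theorems 1, 2 and 4. ∎

In the minimax sense, a silo that uses the whole transcript together with its raw data improves on training alone by at most a constant factor.

### 5.4. When Collaboration Helps

Ran et al. (2026) observe that the quadratic coefficient of their loss needs no noise at $\alpha_0=1$. The same choice removes the barrier for the complete nonconvex problem.

*Proposition* 1. Let $\alpha_0=1$ and let $\lambda>0$ be arbitrary. A one-round $\varepsilon$-DP protocol has expected empirical excess loss at most $C'dk\sqrt m/(\varepsilon n\sqrt K)$, where $C'$ is an absolute constant. The same bound plus $2dk/\sqrt{Kn}$ holds for its population excess loss.

*Proof:* See App. G. ∎

Some restriction on $K$ in Theorem 4 is also necessary. Each silo could release its histogram over $\mathcal X$ with $\mathrm{Lap}(2/\varepsilon)$ noise. This gives empirical excess loss $O(m^k/(\varepsilon n\sqrt K))$, which beats the barrier for $K\gg m^{2k}$.

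## 6. Related Work

Private matrix completion with a trusted curator is studied by Jain et al. (2018) and Chien et al. (2021). Without a curator, Lowy & Razaviyayn (2021) obtain optimal rates for convex losses, and Li et al. (2024) do so for spiked PCA. Lowy et al. (2022) treat nonconvex losses through stationarity and the Polyak–Łojasiewicz condition. All of these cross-silo rates improve with $K$.

The closest antecedent of Theorem 3 is the hardness of learning parities under local privacy (Kasiviswanathan et al., 2011), which is the case $n=1$. Its simulation by statistical queries does not extend to large silos, since a large silo can privately learn a parity by itself. Theorem 3 accounts for this through the posterior quantity $\kappa$. McGregor et al. (2010) separate two-party from central DP for Hamming distance. Their gap for that problem is of the order of the sampling error, whereas ours exceeds it by a factor of order $\sqrt K$.

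Our proofs use several known ideas. Changing one party's input at a time is the cut-and-paste method (Bar-Yossef et al., 2004; Braverman et al., 2016). Bounding the effect of one record by an operator norm follows Duchi et al. (2018) and the hybrid argument of Cheu & Ullman (2021). The family in Eq. (3) is a planted parity model, as studied by Feldman et al. (2015). What we add is the reduction to the posterior of two silos, the embedding into the IMF loss, and the resulting optimal rates.

## 7. Conclusion

We determined the optimal accuracy of private cross-silo IMF when the observed and unobserved terms are balanced. Over a polynomial range of federation sizes, more silos and more rounds do not improve the minimax rate. Equal weighting restores the gain, and so does a trusted curator.

The results have limits. They are minimax statements, and their constants depend on $(d,k,a,\lambda)$ in a way we have not made explicit. Algorithms 1 and 2 take exponential time, and planted parities are believed to be computationally hard even for a curator. The lower bounds concern information-theoretic privacy, so cryptographic emulation of a curator avoids them. Weights between order $1/m$ and $1$, including the value $0.8$ used in some experiments of Ran et al., remain open. So does the empirical rate for $2\le K<K_0$.

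## References

- Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- Cheu, A. and Ullman, J. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.
- Chien, S., et al. Private alternating least squares: Practical private matrix completion with tighter rates. *ICML*, 2021.
- Duchi, J. C., Jordan, M. I., and Wainwright, M. J. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- Feldman, V., Perkins, W., and Vempala, S. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.
- Fitzsimons, J. Pure-DP statistical query release at the conjectured square-root rate. Preprint, 2026 (cited from memory).
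- Hardt, M. and Rothblum, G. N. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- Jain, P., Thakkar, O., and Thakurta, A. Differentially private matrix completion revisited. *ICML*, 2018.
- Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. What can we learn privately? *SIAM J. Comput.*, 2011.
- Latała, R. Some estimates of norms of random matrices. *Proc. AMS*, 2005.
- Li, J., Cai, T. T., Xia, D., and Zhang, A. R. Federated PCA and estimation for spiked covariance matrices: Optimal rates and efficient algorithm. arXiv:2411.15660, 2024.
- Lowy, A. and Razaviyayn, M. Private federated learning without a trusted server: Optimal algorithms for convex losses. arXiv:2106.09779, 2021.
- Lowy, A., Ghafelebashi, A., and Razaviyayn, M. Private non-convex federated learning without a trusted server. arXiv:2203.06735, 2022.
- McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. The limits of two-party differential privacy. *FOCS*, 2010.
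- McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.
- Ran, X., Ye, Q., Huang, X., Xu, J., and Hu, H. Differentially private cross-silo recommendation from implicit feedback. *ICML*, 2026.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A. Technical Lemma

*Lemma* 3. On $\mathcal Q$ we have $0\le\ell\le B$ and $|\ell(Q;A)-\ell(Q';A)|\le C\max_i\|q_i-q_i'\|_2$. Moreover, for independent rows $A_l\sim P$ and fixed weights $v_l\ge0$ summing to 1,
$$\mathbb E\sup_{Q\in\mathcal Q}\Big|\sum_lv_l\,\ell(Q;A_l)-F_P(Q)\Big|\le C\sqrt m\,\|v\|_2.$$

*Proof:* We have $|A|\le\sum_iw_i\le k+a$ and $\lambda\|q_i\|_2^2\le1$. Taking $p=0$ in Eq. (1) gives $\ell\le B$.

Comparison with $p=0$ also shows that the optimal $p$ satisfies $\lambda\|p\|_2^2\sum_iw_i\le|A|$, so $\|p\|_2\le N$. For such $p$, each bracket in Eq. (1) is $C$-Lipschitz in $q_i$. This proves the second claim.

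By Hoeffding's lemma, the centered process has sub-Gaussian increments for the metric $C\|v\|_2\max_i\|q_i-q_i'\|_2$. At any one point its expected absolute value is at most $B\|v\|_2$. Dudley's entropy inequality (Vershynin, 2018, Section 8.1) therefore bounds the expected supremum by
$$B\|v\|_2+C\|v\|_2\int_0^{2N}\sqrt{md\ln(1+2N/r)}\,dr\le C\sqrt m\,\|v\|_2.\qquad∎$$

## B. Proof of Theorem 2

*Proof:* **Part 1.** A distribution proportional to $e^{-tF}$ on $\mathcal N$ satisfies $\mathbb EF\le\min_{\mathcal N}F+\ln|\mathcal N|/t$. Take $t=\varepsilon n/(2B)$ and add the discretization error $C/n$. This gives the first bound. The population bound follows by adding twice the uniform deviation in Lemma 3.

**Part 2.** Since $X\le C\ln m$ and $\Lambda\le Cm\ln n$, it suffices to bound the excess loss by $C\beta$. This is trivial for $\beta>1$, so assume $\beta\le1$.

Fix a local dataset $D$ and put
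$$\operatorname{err}(\omega)=\max_{\phi\in\Phi}\phi\cdot(D-\hat\mu(\omega)).$$
Call $\omega$ *bad* if $\operatorname{err}(\omega)>7\beta$.

*Step 1: if $\|v-D\|_1\le2\beta$, then $p_v(\mathrm{bad})\le e^{-\Lambda}$.* Hoeffding's lemma gives $\ln\mathbb E_{\mu_t}e^{\beta\phi_t}\le\beta\,\phi_t\cdot\mu_t+\beta^2/2$. The left sides telescope to
$$\ln\sum_Ae^{\beta\sum_t\phi_t(A)}-X\ge\beta\sum_t\phi_t\cdot D-X.$$
Hence, for every $\omega$,
$$\frac1J\sum_t\phi_t\cdot(D-\mu_t)\le\frac X{\beta J}+\frac\beta2\le\frac{3\beta}2.$$
Let $g_t=\max_\phi\phi\cdot(v-\mu_t)-\phi_t\cdot(v-\mu_t)$. Then
$$\operatorname{err}(\omega)\le\frac1J\sum_t\max_\phi\phi\cdot(D-\mu_t)\le\frac1J\sum_tg_t+4\beta+\frac{3\beta}2.$$
Under $p_v$ we have $\mathbb E[e^{\eta g_t}\mid\phi_1,\dots,\phi_{t-1}]\le|\Phi|$. Markov's inequality now gives
$$p_v\Big(\sum_tg_t\ge J\beta\Big)\le(|\Phi|e^{-2\Lambda})^J\le e^{-\Lambda}.$$

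*Step 2: covering the datasets at distance $r\ge1$.* Put $h=\lceil\varepsilon r/(16X)\rceil$, and let $e_A$ denote the point mass at $A$. Let $V_r$ be the set of all vectors
$$v=D+\frac r{nh}\sum_{l=1}^h(e_{A_l'}-e_{A_l}),\qquad A_l,A_l'\in\mathcal X.$$
Then $|V_r|\le e^{2hX}\le e^{\varepsilon r/8+2X}$, and each $v\in V_r$ has $\|v-D\|_1\le2r/n$.

Given $D'$ at distance $r$, form $v\in V_r$ by sampling $h$ of its $r$ row replacements independently and uniformly. Then $\mathbb Ev=D'$. Hoeffding's lemma gives $\mathbb Ee^{\eta\phi\cdot(v-D')}\le e^{2\eta^2r^2/(n^2h)}$ for every $\phi$.

For fixed $\omega$, let $\nu_t(\phi)\propto e^{\eta\phi\cdot(D'-\mu_t)}$. Then
$$\ln\frac{p_v(\omega)}{p_{D'}(\omega)}=\sum_t\Big[\eta\,\phi_t\cdot(v-D')-\ln\mathbb E_{\phi\sim\nu_t}e^{\eta\phi\cdot(v-D')}\Big].$$
By Jensen's inequality and $J\le2X/\beta^2$, the expectation of this expression over $v$ is at least
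$$-\frac{2J\eta^2r^2}{n^2h}\ge-\frac{256X^2\Lambda^2r}{\beta^4\varepsilon n^2}=-\frac{256}{2401}\varepsilon r\ge-\frac{\varepsilon r}8.$$
Therefore $p_{D'}(\omega)\le e^{\varepsilon r/8}\sum_{v\in V_r}p_v(\omega)$.

*Step 3: the envelope.* Put $V_0=\{D\}$. By Step 2,
$$\sum_{\omega\text{ bad}}\tilde p_D(\omega)\le\sum_{r=0}^ne^{2X-\varepsilon r/4}\max_{v\in V_r}p_v(\mathrm{bad}).$$
For $r\le\beta n$, Step 1 applies. For $r>\beta n$, we have $\varepsilon r/4\ge49X\Lambda/(4\beta)\ge\Lambda$. So each term is at most $e^{2X-\Lambda}\le n^{-2}$.

Since $\tilde p_D\ge p_D$, the normalizer is at least 1. The sampled $\omega$ is thus bad with probability at most $2/n$. As $\operatorname{err}\le2$ always, $\mathbb E\operatorname{err}\le7\beta+4/n\le8\beta$.

The server's excess loss is at most $C/n+(2B/K)\sum_j\operatorname{err}(\omega_j)$, where each error is measured on its own silo's data. Its expectation is at most $C\beta$. ∎

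## C. Proof of Theorem 3

*Proof:* We first record an inequality. For a distribution $\nu$ of $x$, the operator $T=\mathbb E_\nu[\chi_x\otimes\chi_x]$ has squared Hilbert–Schmidt norm $\mathbb E_{x',x''\sim\nu}\langle\chi_{x'},\chi_{x''}\rangle^2$. Hence, for every fixed $f$,
$$\mathbb E_\nu|\langle\chi_x,f\rangle|\le\langle f,Tf\rangle^{1/2}\le\|f\|_\infty\big(\mathbb E_{x',x''\sim\nu}\langle\chi_{x'},\chi_{x''}\rangle^2\big)^{1/4}.\tag{4}$$
If $\nu$ is the posterior given at most $2n$ rows, the last factor has expectation at most $\kappa$, by Jensen's inequality.

For $S\subseteq\{2,\dots,K\}$, let $\Pi_x^S$ be the law of $(\pi,D_1)$ when the silos in $S\cup\{1\}$ sample from $P_x$ and the others sample from $P_0$. The actual law is $\Pi_x^{\rm all}$, with $S=\{2,\dots,K\}$.

**Step 1: one silo at a time.** Fix $x$. On the support of $\Pi_x^\emptyset$, let $R_j=\Pi_x^{\{j\}}/\Pi_x^\emptyset$. By Eq. (2),
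$$R_j=\frac{\mathbb E_{D_j\sim P_x^n}W_j(\pi,D_j)}{\mathbb E_{D_j\sim P_0^n}W_j(\pi,D_j)},\qquad \frac{\Pi_x^{\rm all}}{\Pi_x^\emptyset}=\prod_{j\ge2}R_j.$$
Nonnegative numbers satisfy
$$\Big(1-\prod_jR_j\Big)_+\le1-\prod_j\min(R_j,1)\le\sum_j(1-R_j)_+.$$
Taking expectations under $\Pi_x^\emptyset$ gives
$$\mathrm{TV}(\Pi_x^{\rm all},\Pi_x^\emptyset)\le\sum_{j\ge2}\mathrm{TV}(\Pi_x^{\{j\}},\Pi_x^\emptyset).\tag{5}$$
In each term on the right, at most two silos hold data that depend on $x$.

**Step 2: one row at a time.** Pass from $\Pi_x^\emptyset$ to $\Pi_x^{\{j\}}$ by switching the rows of silo $j$ from $P_0$ to $P_x$, one by one. Consider one switch. Let $A$ be the switched row, and let $Z$ consist of the other $Kn-1$ rows, including $D_1$. At most $2n$ rows of $Z$ come from $P_x$, and the rest are independent of $x$.

Condition on $Z$ and write $w_\pi(A)=\Pr[\pi\mid Z,A]$. This function does not depend on $x$. The conditional total variation distance of the switch is
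$$\frac\theta2\sum_\pi|\langle\chi_x,w_\pi\rangle|.$$
Fix a reference row $A_0$ and put $\bar w_\pi(A)=\min\{w_\pi(A),e^{\varepsilon'}w_\pi(A_0)\}$. User-level privacy and the definition of $\bar w_\pi$ give
$$\sum_\pi\big(w_\pi(A)-\bar w_\pi(A)\big)\le\delta'\ \text{ for every }A,\qquad \sum_\pi\|\bar w_\pi\|_\infty\le e^{\varepsilon'}.$$
Apply Eq. (4) to each $\bar w_\pi$, with $\nu$ the posterior given $Z$, and average over $Z$. By convexity of total variation, the switch costs at most $\frac\theta2(e^{\varepsilon'}\kappa+\delta')$ on average over $x$. Summing over rows and using Eq. (5),
$$\mathbb E_x\mathrm{TV}(\Pi_x^{\rm all},\Pi_x^\emptyset)\le\tfrac12Kn\theta\,(e^{\varepsilon'}\kappa+\delta').\tag{6}$$

**Step 3: the output.** Under $\Pi_x^\emptyset$, the function $\hat f$ is independent of $x$ given $D_1$. So Eq. (4) gives $\mathbb E|\langle\chi_x,\hat f\rangle|\le\kappa$. Since $|\langle\chi_x,\hat f\rangle|\le1$, passing to $\Pi_x^{\rm all}$ changes the expectation by at most twice the bound in Eq. (6). ∎

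## D. Proof of Lemma 1

*Proof:* Let $\mu_Q$ be the empirical distribution of the columns of $Q$. For a distribution $\mu$ on the ball of radius $N$, let $\Sigma_\mu=\int qq^\top d\mu$. Define
$$\ell_\infty(\Sigma;q_1,\dots,q_h)=\min_p\Big[\sum_{l=1}^h(p^\top q_l-1)^2+p^\top\big(a\Sigma+\lambda(h+a)E\big)p\Big]+\lambda\sum_{l=1}^h\|q_l\|_2^2+\lambda a\operatorname{tr}\Sigma.$$
This function is continuous on positive semidefinite $\Sigma$.

At $\Sigma=\Sigma_{\mu_Q}$ and $(q_i)_{i\in A}$, its objective exceeds that of Eq. (1) by
$$\frac am\sum_{i\in A}\big[(p^\top q_i)^2+\lambda\|p\|_2^2+\lambda\|q_i\|_2^2\big].$$
Both minimizers have $\|p\|_2\le N$. Therefore, uniformly in $Q$ and $A$,
$$\ell(Q;A)=\ell_\infty\big(\Sigma_{\mu_Q};(q_i)_{i\in A}\big)+O(1/m).\tag{7}$$

**Step 1: singleton rows force the profiles apart.** Let $\tau=\lambda(1+a)<1$ and $z(q)=q^\top(a\Sigma_\mu+\tau E)^{-1}q$. The limiting loss on singleton rows is
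$$f(\mu)=\int\ell_\infty(\Sigma_\mu;q)\,d\mu=\int\frac{d\mu}{1+z(q)}+\tau\operatorname{tr}\Sigma_\mu.$$
Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\Sigma_\mu$, and let $\sigma$ be their mean. Strict concavity gives
$$\int z\,d\mu=\sum_l\frac{\sigma_l}{a\sigma_l+\tau}\le\frac{d\sigma}{a\sigma+\tau}.$$
Since $1/(1+z)$ is strictly convex and decreasing,
$$f(\mu)\ge\psi(\sigma):=\Big(1+\frac{d\sigma}{a\sigma+\tau}\Big)^{-1}+\tau d\sigma.$$
Equality holds exactly when $\Sigma_\mu=\sigma E$ and $\mu$ is supported on the sphere of radius $\sqrt{d\sigma}$. The uniform measure on that sphere attains equality for every feasible $\sigma$. Moreover, $\psi'(0)=d(\tau-1/\tau)<0$.

Hence every minimizer $\mu$ of $f$ has this form with $\sigma>0$. Since $d\ge2$, its support contains linearly independent vectors $v_+,v_-$, each of squared norm $d\sigma$.

**Step 2: the interaction of order $k$ is negative.** Put
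$$\varrho=a\sigma+\lambda(k+a),\qquad \xi=d\sigma/\varrho,\qquad \zeta=v_+^\top v_-/(d\sigma)\in(-1,1).$$
Evaluate $\ell_\infty(\sigma E;\cdot)$ on $t$ copies of $v_-$ and $k-t$ copies of $v_+$. Up to a constant independent of $t$, the value is
$$R(t)=\min_p\big[t(p^\top v_--1)^2+(k-t)(p^\top v_+-1)^2+\varrho\|p\|_2^2\big].$$
For $0<t<k$, the ridge regression formula gives
$$R(t)=\mathbf 1^\top\begin{pmatrix}1/t+\xi&\xi\zeta\\ \xi\zeta&1/(k-t)+\xi\end{pmatrix}^{-1}\mathbf 1=\frac{k+2\xi(1-\zeta)\,t(k-t)}{1+\xi k+\xi^2(1-\zeta^2)\,t(k-t)}.$$
The last expression also holds at $t=0$ and $t=k$.

Choose $r>0$ with $r(k+r)=(1+\xi k)/(\xi^2(1-\zeta^2))$. The denominator then equals $\xi^2(1-\zeta^2)(t+r)(k-t+r)$. Partial fractions give
$$R(t)=\text{const}-\Gamma\Big(\frac1{t+r}+\frac1{k-t+r}\Big),\qquad \Gamma=\frac{\frac{2(1+\xi k)}{\xi(1+\zeta)}-k}{\xi^2(1-\zeta^2)(k+2r)}>0.$$
Since $k$ is even, the two fractions have the same alternating binomial sum. Thus
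$$\sum_{t=0}^k(-1)^t\binom ktR(t)=-2\Gamma\int_0^1u^{r-1}(1-u)^k\,du<0.\tag{8}$$

**Step 3: passage to finite $m$.** We claim that some integer $L\ge\max(a,k)$ has the following property. With $\gamma=1/L$ and any $m\ge L$, every minimizer $Q^*$ of $F_{P_0}$ admits $b\ge\max(k,m/L)$ pairs for which the average of $\chi_{\mathbf 1}(A)\ell(Q^*;A)$ over transversal rows is at most $-1/L$.

Suppose not. For every such $L$, choose a counterexample $Q_L$ with $m_L\ge L$ items. By Eq. (7), $F_{P_0}(Q)=f(\mu_Q)+O(1/L)$ uniformly in $Q$. Along a subsequence, $\mu_{Q_L}$ converges weakly to some $\mu$.

The functional $f$ is weakly continuous, and every distribution on the ball is a weak limit of empirical distributions with $m_L$ atoms. So $\mu$ minimizes $f$. Take $\sigma$ and $v_\pm$ from Step 1.

Consider the continuous function
$$2^{-k}\sum_{s\in\{\pm1\}^k}\Big(\prod_ls_l\Big)\,\ell_\infty(\Sigma;u_{1,s_1},\dots,u_{k,s_k}).$$
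By Eq. (8), it is negative at $\Sigma=\sigma E$ and $u_{l,\pm}=v_\pm$. Hence there are $\eta_0>0$ and disjoint open neighborhoods $U_\pm$ of $v_\pm$ such that it is at most $-2\eta_0$ whenever all $u_{l,\pm}\in U_\pm$ and $\Sigma$ is close enough to $\sigma E$.

Weak convergence gives $\Sigma_{\mu_{Q_L}}\to\sigma E$ and $\liminf\mu_{Q_L}(U_\pm)\ge\mu(U_\pm)>0$. Pair items whose profiles lie in $U_+$ with items whose profiles lie in $U_-$, labeling them $+1$ and $-1$. For large $L$ this yields at least $\max(k,m_L/L)$ pairs. By Eq. (7), the transversal average is at most $-\eta_0\le-1/L$. This contradiction proves the claim.

Finally, a row from $P_0$ is transversal with probability
$$\gamma\,2^k\binom bk\Big/\binom mk\ge L^{-1}\big(2/(kL)\big)^k.$$
The lemma follows with $c_0=L^{-2}(2/(kL))^k$. ∎

## E. Proof of Lemma 2

*Proof:* For $x',x''\in\{\pm1\}^b$, put
$$z_r=x_r'x_r'',\qquad S=\sum_rz_r,\qquad V=\max(1,|S|/\sqrt b),\qquad \rho=\langle\chi_{x'},\chi_{x''}\rangle.$$
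By Eq. (3), $|\rho|\le|e_k(z)|/\binom bk$, where $e_k$ is the elementary symmetric polynomial.

Newton's formula writes $k!\,e_k(z)$ as a signed sum over the $k!$ permutations of $[k]$, in which each cycle of length $l$ contributes a factor $\sum_rz_r^l$. This factor is $S$ for odd $l$ and $b$ for even $l$. In either case its magnitude is at most $(V\sqrt b)^l$. Thus $|e_k(z)|\le(V\sqrt b)^k$. Using $\binom bk\ge(b/k)^k$ and $V\le\sqrt b$,
$$|\rho|\le k^k(V/\sqrt b)^k\le k^kV^2/b.\tag{9}$$

For $u\le2n$ rows, let $L_x=\prod_{l\le u}(1+\theta\chi_x(A_l))$ and $\bar L=\mathbb E_xL_x$. Write $\mathbb E_0$ for expectation under $P_0^u$. The posterior second moment is
$$M_u=\mathbb E_0\Big[\mathbf 1_{\{\bar L>0\}}\frac{\mathbb E_{x',x''}[\rho^2L_{x'}L_{x''}]}{\bar L}\Big],$$
where $x',x''$ are now independent and uniform.

Fix $t>0$. Since $|\rho|\le1$, the integrand is at most $\bar L$. So the event $\{\bar L\le t\}$ contributes at most $t$. On its complement, bound $1/\bar L$ by $1/t$. By Eq. (9) and the assumption on $\theta$,
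$$\mathbb E_0[L_{x'}L_{x''}]=(1+\theta^2\rho)^u\le e^{2n\theta^2|\rho|}\le e^{V^2/4}.$$
Consequently,
$$M_u\le t+t^{-1}k^{2k}b^{-k}\,\mathbb E\big[V^{2k}e^{V^2/4}\big].$$
Hoeffding's inequality gives $\Pr[V>v]\le2e^{-v^2/2}$ for $v\ge1$, so the last expectation is at most $C$. Taking $t=b^{-k/2}$ gives $M_u\le Cb^{-k/2}$, and hence $\kappa\le Cb^{-k/8}$. ∎

## F. Proof of Theorem 4

*Proof:* Take $\gamma$, $Q^*$ and the pairs from Lemma 1, and set $\theta=\sqrt{b/(8k^kn)}$. Then $c\sqrt{m/n}\le\theta\le1$, and Lemma 2 gives $\kappa\le Cm^{-k/8}$. For every $Q$,
$$F_{P_x}(Q)=F_{P_0}(Q)+\theta\langle\chi_x,\ell(Q;\cdot)\rangle.$$

Obtain $Q_x^*$ from $Q^*$ by exchanging the two profiles of each pair $r$ with $x_r=-1$. The law $P_0$ is invariant under permutations of items, and the loss is unchanged when profiles and rows are permuted together. These exchanges also turn $\chi_x$ into $\chi_{\mathbf 1}$. Therefore
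$$\min F_{P_x}\le F_{P_x}(Q_x^*)\le F_{P_0}(Q^*)-c_0\theta.$$

Any output satisfies $F_{P_0}(\hat Q)\ge F_{P_0}(Q^*)$. Apply Theorem 3 to $\hat f=\ell(\hat Q;\cdot)/B$. For every user-level $(\varepsilon',\delta')$-DP protocol, averaging over $x$ gives
$$\mathbb E\big[F_{P_x}(\hat Q)-\min F_{P_x}\big]\ge\theta\Big[c_0-CKn\big(e^{\varepsilon'}m^{-k/8}+\delta'\big)\Big].\tag{10}$$
This allows $\hat Q$ to depend on $D_1$.

**Part 1.** Group privacy gives $\varepsilon'=2k\varepsilon\le(k/16)\ln m$ and $\delta'=2ke^{2k\varepsilon}\delta$. Hence
$$Kn\,e^{\varepsilon'}m^{-k/8}\le m^{k/20+k/16-k/8}=m^{-k/80}.$$
Take $m_0$ large and the constant in the bound on $\delta$ small. The bracket in Eq. (10) is then at least $c_0/2$. So some $P_x$ forces expected excess loss at least $c\sqrt{m/n}$.

**Part 2.** Let $n'=\lfloor\varepsilon n\rfloor\ge m$. Each silo draws $n'$ rows from $P_x$, with $\theta$ now defined using $n'$. It repeats these rows as evenly as possible to fill its $n$ positions. Each row appears at most $\lceil n/n'\rceil\le\min(3/\varepsilon,\,2n/n')$ times.

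Replacing one original row changes at most $6k/\varepsilon$ interactions. As a protocol on the original rows, the given protocol is therefore user-level DP with
$$\varepsilon'=6k,\qquad \delta'=(6k/\varepsilon)e^{6k}\delta.$$
In particular, $Kn'\delta'\le6ke^{6k}Kn\delta$. After adjusting the constants as before, Eq. (10) with $n'$ in place of $n$ gives population excess loss at least $c\sqrt{m/n'}$.

The empirical loss $F_D$ is a weighted average over $Kn'$ independent rows, with weights at most $2/(Kn')$. Lemma 3 then gives
$$\mathbb E\big[F_D(\hat Q)-\min F_D\big]\ge c\sqrt{\frac m{n'}}-2\,\mathbb E\sup_{\mathcal Q}|F_D-F_{P_x}|\ge\Big(c-\frac C{\sqrt K}\Big)\sqrt{\frac m{n'}}.$$
For $K\ge K_0=(2C/c)^2$, this is at least $(c/2)\sqrt{m/(\varepsilon n)}$. Some fixed dataset attains at least this average. ∎

## G. Proof of Proposition 1

*Proof:* At $\alpha_0=1$, solving for $p$ in Eq. (1) gives
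$$\ell(Q;A)=|A|-\operatorname{tr}(H_Q\,yy^\top)+\lambda\|Q\|_F^2,\qquad H_Q=Q^\top(QQ^\top+\lambda mE)^{-1}Q.$$
The matrix $H_Q$ is positive semidefinite with trace at most $d$.

One interaction changes at most $2k$ entries of $yy^\top$, each by 1. So each silo may release $\sum_uy_uy_u^\top$ with independent $\mathrm{Lap}(2k/\varepsilon)$ noise in every entry. The server minimizes the loss computed from the sum of these releases. If $Z$ is the total noise, the empirical excess loss is at most $2d\|Z\|_{\rm op}/(Kn)$.

For a matrix with independent centered entries, Latała (2005) proves
$$\mathbb E\|Z\|_{\rm op}\le C'\Big[\max_i\Big(\sum_l\mathbb EZ_{il}^2\Big)^{1/2}+\max_l\Big(\sum_i\mathbb EZ_{il}^2\Big)^{1/2}+\Big(\sum_{i,l}\mathbb EZ_{il}^4\Big)^{1/4}\Big].$$
Each entry of $Z$ is a sum of $K$ independent Laplace variables. The right side is therefore at most an absolute constant times $k\sqrt{Km}/\varepsilon$, which proves the empirical bound.

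Since $\|yy^\top\|_F\le k$, the mean of $Kn$ independent copies has expected Frobenius error at most $k/\sqrt{Kn}$. This adds at most $2dk/\sqrt{Kn}$ to the bound for the population excess loss. ∎
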